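# One terminal determines a power grid of regular normal form nodes, up to coherency

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the normal form of Kogler, Plietzsch, Schultz and Hellmann, a grid-forming device is an unknown linear system enclosed by a known nonlinearity. We ask how much of a network of such devices can be seen from one bus, where the voltage is varied and the current is recorded. The linear response is always that of a single node. The exact nonlinear response, however, determines the number of nodes, the topology, and the transfer functions of every node up to a factor shared with its lines, once exactly coherent nodes have been merged.

We prove this for connected grids with static lines and positive synchronizing coefficients, whose nodes satisfy an explicit regularity condition. The condition holds for the normal forms of droop control, dispatchable virtual oscillator control, third-order machines and the swing equation. It excludes first-order Kuramoto nodes. No genericity is assumed, and the numbers of nodes and latent variables are unknown. Within this class, no exact equivalent of a grid has fewer nodes than the one obtained by merging coherent nodes. We also show that no fixed order of the response suffices. The results concern uniqueness from noise-free data.

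## Introduction

A microgrid, a wind farm or a distribution feeder usually meets the rest of the power system at a single bus. The operator on the other side often knows neither its wiring nor the controllers of its inverters, and represents it by an equivalent model fitted at that bus.

For one device, a suitable model class is the normal form of Kogler et al. [1]. Phase symmetry fixes its nonlinearity, and all technological detail is placed in a latent linear system. That system can be identified by connecting the device to a programmable voltage source [1, 2]. Suppose the same experiment is performed on an entire network. Since each latent system may have any dimension, one might expect it to absorb whatever lies behind it. Can the experiment tell a hidden inverter from a few additional latent variables?

This paper shows that it can, although the linear response cannot. We consider connected grids with static lines, positive synchronizing coefficients and regular nodes, as defined below. Two such grids have the same terminal response exactly when they agree after coherent nodes are merged, up to explicit rescalings. Coherency itself is characterized by linear relations among the transfer functions.

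For linear networks, identification from partial measurements needs prior knowledge of the topology [3]. Nonlinearity is known to help. Vizuete and Hendrickx [4] give conditions for networks of known topology in which every node is excited or measured, and fully excited acyclic networks have been treated in continuous time [5]. The closest result we know is due to Vanelli and Hendrickx [6]. On a strongly connected graph they need only one excited and one measured node. They assume the topology is known, and obtain local identifiability for generic parameters and almost every analytic nonlinearity. Our conclusion is global, includes the topology and the number of nodes, and holds for the specific nonlinearity of AC power flow.

Related uniqueness theorems exist for generic recurrent neural networks whose input reaches every neuron [7], generic feedforward networks [8], and nonlinear wave equations [9]. The use of balanced or equitable partitions to obtain exact reductions is also established [10]. Mlinarić et al. [11] use such partitions to characterize synchronized generators and to aggregate them. What we add is a converse in which the competing model may be any grid of the class, and only one terminal and one initial state are available.

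## Results

### A. Modeling a grid behind a terminal

*Notation.* As in [1], $i$ is the imaginary unit, $j$ is a current, and a star denotes complex conjugation. Transfer functions are rational functions of a real variable $s$.

#### 1. Node model

Each node $n=1,\dots,N$ has a complex voltage $u$, latent variables $\xi\in\mathbb R^{K_n}$, and its own coefficients in the normal form

$$
\begin{aligned}
\dot u/u&=A^u+B^u\delta\xi+C^u\delta\rho^2+G^u\delta p+H^u\delta q,\\
\dot{\delta\xi}&=A^\xi+B^\xi\delta\xi+C^\xi\delta\rho^2+G^\xi\delta p+H^\xi\delta q .
\end{aligned}\tag{1}
$$

Here $\rho=|u|$ and $p+iq=uj^*$. Node $0$ is the terminal, whose voltage we prescribe. The currents are $j_n=\sum_{m=0}^N Y_{nm}u_m$. Shunts and impedance loads are part of $Y$, and passive buses have been removed by Kron reduction.

The grid starts in an operating state, where the latent variables are constant and all voltages are nonzero and rotate at one frequency. This state need not be stable or match the set-points. In the co-rotating frame we denote its voltages by $u_n^\circ$ and put

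$$
z_n=u_n/u_n^\circ=e^{\sigma_n+i\phi_n},\qquad S_{nm}=u_n^\circ Y_{nm}^*u_m^{\circ*}.
$$

The $S_{nm}$ are the operating values of the complex couplings of [12], and $p_n+iq_n=\sum_m S_{nm}z_nz_m^*$.

The right-hand side of (1) is affine, so it can be re-centered at the operating state without error. For $x_n=(\sigma_n,\phi_n,\xi_n-\xi_n^\circ)$ this gives

$$
\dot x_n=A_nx_n+c_n(|z_n|^2-1)+2\Re\Big[e_n\sum_{m\ne n}S_{nm}(z_nz_m^*-1)\Big],\qquad x_n(0)=0. \tag{2}
$$

The matrix $A_n$ and the vector $c_n$ are real, and $c_n$ includes the self-admittance term. If $g_n$ and $h_n$ are the real vectors multiplying $\delta p$ and $\delta q$, then $e_n=(g_n-ih_n)/2$.

Let $\Pi_n$ be the projection onto $(\sigma_n,\phi_n)$. The node is described by two vectors of transfer functions,

$$
T_n(s)=\Pi_n(s-A_n)^{-1}e_n,\qquad \Lambda_n(s)=\Pi_n(s-A_n)^{-1}c_n .
$$

Knowing $T_n$ amounts to knowing the real $2\times2$ transfer matrix $R_n=(2\Re T_n,\,-2\Im T_n)$ from $(p,q)$ to $(\sigma,\phi)$.

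The *relative degree* $r_n$ is the least $r\geq1$ with $\Pi_nA_n^{r-1}e_n\neq0$. We call a node *phase-only* if the first entry of $T_n$ vanishes identically. Its amplitude is then driven only by $|z_n|^2-1$, so $|z_n|=1$ for all time and $\Lambda_n$ has no effect.

A node that ignores the power flow would hide everything behind it. We exclude this, together with two degenerate cases at odd relative degree.

**Assumption 1 (Regular nodes).** *For every node:*

*a) The second entry of $T_n$ is not identically zero.*

*b) If $r_n$ is odd, then $\det R_n\not\equiv0$ and $(\sigma_n-i\phi_n)(A_n^{r_n-1}e_n)\ne0$.*

For $r_n=1$ the last condition reads $G^u+iH^u\neq0$. With instantaneous droop gains $G^u=-ik_p$ and $H^u=-k_q$, it says that $k_p+k_q\ne0$.

**Example 1 (Standard devices).** With positive gains, the following normal forms from [1] are regular.

- The droop-controlled inverter and the third-order machine have $r=1$, $G^u=0$, $H^u\ne0$, and an invertible antidiagonal $R$.
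- Dispatchable virtual oscillator control has $r=1$ and $H^u=-iG^u\ne0$.
- The laboratory inverter fitted in [1] has $r=1$, $G^u+iH^u\approx-0.76-0.40i$, and $\det R\sim-0.095/s^2$ for large $s$.
- The swing equation and the droop-controlled inverter with voltage inertia have $r=2$.

The first-order Kuramoto node has $r=1$ and $\det R\equiv0$, so it is not regular.

#### 2. Networked model

**Assumption 2 (Synchronizing lines).** *The lines form a connected undirected graph on $\{0,\dots,N\}$. For $n\ne m$, we have $\Im S_{nm}<0$ if $n$ and $m$ are joined by a line, and $S_{nm}=0$ otherwise.*

Since $\Im S_{nm}=\partial p_n/\partial\phi_m$, this is the usual positivity of synchronizing coefficients. For lossless inductive lines it means that the angle across each line is less than $\pi/2$. We do not require $Y$ to be symmetric.

For a set of nodes $Q$, write $S_{nQ}=\sum_{m\in Q\setminus\{n\}}S_{nm}$. Assumption 2 implies

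$$
S_{nQ}\neq0\iff n\text{ has a neighbor in }Q. \tag{3}
$$

The *terminal response* maps a piecewise continuous input $z_0(t)$ to the current, which is given by

$$
u_0^\circ j_0^*=S_{00}z_0^*+\sum_{m\geq1}S_{0m}z_m^*. \tag{4}
$$

When comparing two grids we take the same $u_0^\circ$ and the same frequency, and compare outputs as long as both solutions exist.

### B. What the terminal determines

#### 1. Coherent nodes

Two identical inverters on identical parallel lines act as one inverter of twice the rating. Any uniqueness theorem must allow for this. We call nodes $n,m\ge1$ *coherent* if $z_n(t)=z_m(t)$ for every input.

Consider a partition of $\{1,\dots,N\}$ into cells, with $\{0\}$ as an additional cell. We call it *balanced* if, for every cell $P\ne\{0\}$, the functions

$$
\Gamma_{PQ}=S_{nQ}T_n\quad(Q\ne P),\qquad \Lambda_P=\Lambda_n+2\Re(S_{nP}T_n) \tag{5}
$$

do not depend on the choice of $n\in P$. For a phase-only node, the second expression is replaced by $0$.

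The *quotient* is the graph of cells, labeled by the functions (5) and by the numbers $S_{0Q}$ and $S_{00}$. An isomorphism of quotients is a bijection of cells that fixes the terminal and preserves all labels.

**Theorem 1 (Coherency).** *Under Assumptions 1 and 2, the classes of coherent nodes form a balanced partition, and every balanced partition refines it.*

We call the corresponding quotient the *reduced graph*. A grid is *irreducible* if no two of its nodes are coherent. By (3) and (5), this holds for instance if no two of the $T_n$ are constant multiples of each other.

#### 2. Classification

**Theorem 2 (Terminal equivalence).** *Let two grids satisfy Assumptions 1 and 2, with any numbers of nodes and latent variables. They have the same terminal response if and only if their reduced graphs are isomorphic. It suffices that, for some $\epsilon>0$, the responses agree on $[0,\epsilon]$ for all piecewise constant inputs with $|z_0-1|<\epsilon$.*

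**Corollary 1 (Reconstruction).** *Let two irreducible grids satisfy Assumptions 1 and 2 and have the same terminal response. After relabeling, they have the same nodes and lines, and there are constants $\gamma_n\ne0$, with $\gamma_0=1$, such that*

$$
S'_{nm}=\gamma_nS_{nm}\quad(m\neq n),\qquad T_n'=T_n/\gamma_n .
$$

*Moreover, $\Lambda_n'=\Lambda_n$ at every node that is not phase-only.*

*Suppose in addition that both admittance matrices are symmetric and that all their nonzero off-diagonal entries have one common argument. Then every $\gamma_n$ equals $1$, and the two operating states have the same phase angles.*

**Corollary 2 (Aggregation).** *Fix a grid satisfying Assumptions 1 and 2. Among all grids satisfying these assumptions and having its terminal response, the least number of nodes is its number of coherency classes.*

The proofs are in Appendices A–D.

#### 3. Interpretation

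The factor $\gamma_n$ expresses that a node senses its lines only through its own gains. The extra hypothesis in Corollary 1 removes this freedom, and covers lossless lines as well as a known uniform $R/X$ ratio.

For an irreducible lossless grid under our assumptions, the terminal therefore determines the active power flow $\Re S_{nm}$ on every line and the transfer matrix $R_n$ of every device, however remote. It does not determine the voltage bases $|u_n^\circ|$, the realization of the latent systems, or the division of $c_n$ between voltage feedback and self-admittance.

Corollary 2 says that latent variables cannot stand in for nodes. Removing even one node from an irreducible grid changes its response, however the remaining regular nodes and their lines are redesigned within Assumption 2.

### C. Relation to small-signal models

Theorem 2 uses arbitrarily small inputs, but it uses the response to all orders. For an input $z_0=1+\epsilon f(t)$, call the coefficient of $\epsilon^k$ in the output the *response of order $k$*.

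**Proposition 1 (Finite orders).**

*a) Every grid satisfying Assumption 2 has the same first-order response as a grid with one normal form node, which need not be regular.*

*b) For every even $k\geq2$ there are two irreducible, linearly stable, lossless grids satisfying Assumptions 1 and 2, with $k/2+1$ and $k/2$ nodes, whose responses agree up to order $k$.*

The proof is in Appendix E. By Theorem 2, the full responses of the two grids in b) differ.

## Discussion

The normal form leaves the linear dynamics of a device free and fixes its nonlinearity. Proposition 1 shows that the first property lets one node imitate the impedance spectrum of a whole network. Theorem 2 shows that, under our assumptions, the second property prevents a smaller network from imitating the full response, except by merging coherent nodes. Fitting a network of regular normal forms to terminal data thus has a well-defined target.

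We have not proved that this target can be recovered stably. We expect remote or nearly coherent nodes to be hard to resolve in noise, and Proposition 1b) shows that the distinguishing information can first appear at arbitrarily high order. The theorems also take (1) as exact. In a real device, the terms neglected by the normal form could be mistaken for hidden nodes.

Dynamic lines and non-regular nodes are not covered. Kuramoto nodes, and nodes of relative degree one with $G^u+iH^u=0$, react to a fast input through Riccati equations. Arrays of such equations can have many conserved quantities [13], and our separation argument breaks down for them. We do not know whether the theorems remain true in these cases.

## Materials and Methods

We stack the node states into $x$ and put $A=\bigoplus_nA_n$. We regard $c_n$ and $e_n$ as vectors of the total space supported on node $n$, and extend $\sigma_n,\phi_n,\Pi_n$ complex-linearly. From here on, sums over nodes exclude the terminal. Equation (2) becomes

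$$
\dot x=F+z_0^*X_0+z_0X_0^*,
$$

where $X_0=X_{\{0\}}$ and

$$
\begin{aligned}
F&=Ax+\mathrm{const}+\sum_n|z_n|^2c_n+\sum_{n\neq m}\big(S_{nm}z_nz_m^*e_n+\text{c.c.}\big),\\
X_Q&=\sum_{m\notin Q}S_{mQ}z_me_m .
\end{aligned}\tag{6}
$$

We use one external result, Nagano's theorem [14]. Given a Lie algebra of real analytic vector fields, every point lies on an analytic submanifold whose tangent space, at each of its points, is spanned by the values of those fields.

Apply this to the algebra generated by $F,\Re X_0,\Im X_0$ at $x=0$. Let $M$ be a small connected piece of the resulting manifold containing $0$, given by analytic equations $\psi_1=\dots=\psi_d=0$ with independent differentials.

*An analytic function $f$ that vanishes along all trajectories vanishes on $M$.* To see this, use an input with $k$ constant pieces, with vector fields $F_1,\dots,F_k$. Differentiating with respect to their durations gives $F_1\cdots F_kf(0)=0$. The fields belonging to input values near $1$ span the three generators. So all iterated derivatives of $f$ along the Lie algebra vanish at $0$, and $f|_M$ has zero Taylor series. Only small inputs and short times are needed.

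A complex vector field $Z$ is *tangent* if all $d\psi_k(Z)$ vanish on $M$. Tangency depends only on the values on $M$. It is preserved by sums, brackets, conjugation and multiplication by functions. Let $W$ be the space of *constant* tangent vectors.

In the appendices, *cells* are the classes of the relation "$z_n=z_m$ on $M$", unless another partition is specified. We write $z_P$ for the common value on a cell $P$. For $n,m$ in one cell, $\Pi_n-\Pi_m$ vanishes on $M$ and therefore on $W$.

The proof alternates two steps. A tangent field $X_Q$ splits into constant tangent vectors, one for each neighboring cell $P$ (Appendix B). Each of these vectors makes $X_P$ tangent, so that $P$ can serve as a new terminal (Appendix C). Generating constant directions by brackets is a classical technique for polynomial control systems [15].

## Appendix A: Two separation lemmas

Each function $z_nz_m^*$, including $|z_n|^2$, is an eigenfunction of differentiation along a constant vector $w$. Given $w$, let $F_\lambda$ collect the terms of this form in $F$ that have eigenvalue $\lambda$.

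**Lemma 1.** *If $w\in W$, then $Aw\in W$, and $F_\lambda$ is tangent for every $\lambda\neq0$.*

*Proof.* The field $[w,F]=Aw+\sum_{\lambda\ne0}\lambda F_\lambda$ is tangent. Its summands lie in distinct eigenspaces of $[w,\cdot\,]$, which preserves tangency. Each summand is therefore tangent. ∎

Applying $\Pi_nA^k$ for all $k$ gives a useful consequence. If $P$ is a cell and $v_n$ is supported on node $n$, then

$$
\sum_{n\in P}v_n\in W\ \Longrightarrow\ \Pi_n(s-A)^{-1}v_n\text{ is the same for all }n\in P. \tag{7}
$$

**Lemma 2.** *Let $U$ be a finite-dimensional space of complex-valued analytic functions on $M$. Let $\chi_1,\dots,\chi_k$ be such functions with nonconstant pairwise differences. For all large integers $l$, a relation $\sum_ae^{l\chi_a}f_a=0$ with $f_a\in U$ forces every $f_a$ to vanish.*

*Proof.* Suppose there are nontrivial relations for arbitrarily large $l$. After passing to a subsequence and discarding indices, we may assume all their terms are nonzero. We then have linearly dependent functions $e^{l\chi_a}f_{a,l}$ with $\|f_{a,l}\|=1$ in a fixed norm on $U$. Along a further subsequence, $f_{a,l}\to f_a\neq0$.

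In a chart, choose a constant direction $\partial$ with $\partial(\chi_a-\chi_b)\not\equiv0$ for all $a\neq b$. The Wronskian in this direction vanishes, which means

$$
\det\Big[(\partial\chi_a+l^{-1}\partial)^{b-1}f_{a,l}\Big]_{a,b}=0 .
$$

As $l\to\infty$, this becomes $\prod_af_a\prod_{a<b}\partial(\chi_b-\chi_a)=0$. A product of nonzero analytic functions on a connected chart cannot vanish identically. ∎

## Appendix B: Splitting an input among cells

**Lemma 3.** *Under Assumption 1, let $X=\sum_my_mz_me_m$ be tangent, with constants $y_m\in\mathbb C$. Then $\sum_{m\in P}y_me_m\in W$ for every cell $P$.*

*Proof.* Let $\mathcal B=\{m:y_m\ne0\}$, which we may assume nonempty. It suffices to prove the claim for one cell $P$ meeting $\mathcal B$. We can then subtract $\sum_{m\in P}y_mz_me_m$, which is tangent, and use induction on $|\mathcal B|$.

Choose $n\in\mathcal B$ with the least relative degree $r$, and let $P$ be its cell. Put $\varepsilon=(-1)^r$.

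*Step 1: A product that preserves tangency.* Consider fields $Z$ that depend only on the voltage coordinates $\sigma_m,\phi_m$ and take values in the span of the $e_m,e_m^*$ with $m\in\mathcal B$. Write $Z(Z')$ for the componentwise derivative of $Z'$ along $Z$. For $k\le r-1$ we have

$$
\operatorname{ad}_F^kZ=\sum_{l=0}^k\binom kl(-A)^lF^{k-l}(Z). \tag{8}
$$

Indeed, for $k\le r-2$ the right side has no voltage components, by the choice of $r$. Differentiating $F$ along it therefore just applies $A$, which gives the formula for $k+1$.

Let $f$ be a function of the voltages. By (8), $(\operatorname{ad}_F^kZ)f$ vanishes for $k\le r-2$ and equals $((-A)^{r-1}Z)f$ for $k=r-1$. Expanding the commutators and using induction on $k$, we find

$$
ZF^kf=0\quad(k\le r-2),\qquad ZF^{r-1}f=(A^{r-1}Z)f.
$$

Together with (8), this yields for two fields of our class

$$
Z\diamond Z':=[Z,\operatorname{ad}_F^{r-1}Z']=(A^{r-1}Z)(Z')+\varepsilon\,(A^{r-1}Z')(Z). \tag{9}
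$$

The result belongs to the same class, and it is tangent if $Z$ and $Z'$ are. For $r=1$ this is the Lie bracket. For $r=2$ it is a version of the symmetric product of mechanical control systems [16].

*Step 2: Products that survive at node $n$.* By (9), iterated products of $X$ and $X^*$ are computed node by node. With $a$ factors $X$ and $b$ factors $X^*$, the component at node $m$ is $z_m^a(z_m^*)^b$ times a constant vector.

At node $n$, put $e=y_ne_n$, write this constant vector as $\mu e+\nu e^*$, and define

$$
\alpha=(\sigma_n+i\phi_n)(A^{r-1}e),\qquad \beta=(\sigma_n-i\phi_n)(A^{r-1}e).
$$

These numbers are not both zero, and $\beta\neq0$ if $r$ is odd. By (9), the operations $X\diamond$ and $X^*\diamond$ act on $(\mu,\nu)^T$ by the respective matrices

$$
\begin{pmatrix}(a+\varepsilon)\alpha+b\beta&\varepsilon\beta^*\\0&a\alpha+b\beta\end{pmatrix},
\qquad
\begin{pmatrix}a\beta^*+b\alpha^*&0\\ \varepsilon\beta&a\beta^*+(b+\varepsilon)\alpha^*\end{pmatrix}. \tag{10}
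$$

We define tangent fields $Z_l$ in three exhaustive cases.

(i) *$r$ is even and $\alpha\ne0$.* Apply $X\diamond$ to $X$ a total of $l$ times. Then $(a,b)=(l+1,0)$ and $(\mu,\nu)=((l+1)!\,\alpha^l,0)$.

(ii) *Case (i) fails, and $k\alpha+\beta\neq0$ for all integers $k\ge0$.* This includes even $r$ with $\alpha=0$. Apply $X\diamond$ to $X^*$ a total of $l$ times. Then $(a,b)=(l,1)$ and $\nu=\prod_{k=0}^{l-1}(k\alpha+\beta)\ne0$.

(iii) *$r$ is odd and $\beta=-k\alpha\neq0$ for an integer $k\ge1$.* Starting from $X$, apply $X^*\diamond$ and then $X\diamond$, and perform this pair of steps $l$ times. Then $(a,b)=(l+1,l)$. The $X^*$ steps occur at exponents $(a,a-1)$ and the $X$ steps at $(a,a)$, with $a\geq1$.

For $k\ge2$, the diagonal entries in (10) are

$$
\alpha^*(a-1-ka),\quad\alpha^*(a-2-ka),\qquad\alpha(a-1-ka),\quad\alpha(a-ka).
$$

All are nonzero, so every step is invertible. For $k=1$, a pair of steps acts as

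$$
(\mu,0)\mapsto(\beta^*\mu,-\beta\mu)\mapsto(2|\beta|^2\mu,0).
$$

In both subcases $(\mu,\nu)\neq(0,0)$.

In all three cases we have obtained

$$
Z_l=\sum_{m\in\mathcal B}e^{l\chi_m}f_m\,v_{m,l}, \tag{11}
$$

where $v_{m,l}$ is a constant vector supported on node $m$, and $f_m$ is $z_m$ or $z_m^*$. The exponent is $\chi_m=\sigma_m+i\phi_m$ in cases (i) and (ii), and $\chi_m=2\sigma_m$ in case (iii).

Moreover,

$$
\Pi_n(s-A)^{-1}v_{n,l}\not\equiv0. \tag{12}
$$

For odd $r$, this follows from $(\mu,\nu)\ne(0,0)$, because $\det R_n\not\equiv0$ makes $T_n$ and $T_n^*$ linearly independent. For even $r$, the number $(\sigma_n+i\phi_n)(A^{r-1}v_{n,l})=\mu\alpha+\nu\beta^*$ is nonzero in both (i) and (ii).

*Step 3: If $m\in\mathcal B$ and $\chi_m=\chi_n$ on $M$, then $m\in P$.* Only case (iii) needs an argument. There, node $n$ is not phase-only, since $\det R_n\not\equiv0$. Let $k$ be the least index for which $\sigma_n(A^ke_n)$ or $\sigma_m(A^ke_m)$ is nonzero.

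For $a<k$, the linear functions $\ell_a(x)=\sigma_n(A^ax)$ satisfy

$$
X\ell_a=0,\qquad F\ell_a=\ell_{a+1}+\ell_a(c_n)e^{2\ell_0}+\mathrm{const}.
$$

Thus $F^k\sigma_n$ is $\ell_k$ plus a function of $\ell_0,\dots,\ell_{k-1}$, and $XF^k\sigma_n=y_nz_n\sigma_n(A^ke_n)$. The same holds for $m$. Since $\sigma_n=\sigma_m$ on $M$ and $X,F$ are tangent,

$$
y_nz_n\,\sigma_n(A^ke_n)=y_mz_m\,\sigma_m(A^ke_m)\quad\text{on }M.
$$

One side is nowhere zero, so $z_n/z_m$ is constant on $M$. Its value at the origin is $1$, and hence $m\in P$.

*Step 4: Isolating the cell.* Apply each $d\psi_k$ to (11), and group the terms whose $\chi_m$ agree on $M$. All $\chi_m$ vanish at the origin, so different groups have nonconstant differences. The coefficients lie in the finite-dimensional space spanned by the products of the $f_m$ with the partial derivatives of the $\psi_k$, which does not depend on $l$.

By Lemma 2 and Step 3, for large $l$ we obtain $v=\sum_{m\in P\cap\mathcal B}v_{m,l}\in W$.

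By Lemma 1 and (12), the real or imaginary part of some $A^kv$ is a real vector $w\in W$, supported on $P$, with $\theta=\sigma_n(w)+i\phi_n(w)\ne0$. Its voltage components agree at all nodes of $P$. Hence, on $M$,

$$
[w,X]=\theta z_P\sum_{m\in P}y_me_m .
$$

This field is tangent, and division by $\theta z_P$ completes the proof. ∎

## Appendix C: Passing through a cell

Call a cell $P$ *reached* if $e_P=\sum_{n\in P}y_ne_n$ lies in $W$ for some constants $y_n$ that are not all zero.

**Lemma 4.** *Under Assumption 1, let $P$ be reached. Then:*

*a) There is a real $w\in W$, supported on $P$, whose phase component is nonzero.*

*b) The expression for $\Lambda_P$ in (5) does not depend on $n\in P$.*

*c) The field $X_P$ is tangent.*

*Proof.* By (7), $y_nT_n$ is the same for all $n\in P$. So every $y_n$ is nonzero, the nodes of $P$ share one relative degree $r$, and either all or none of them are phase-only.

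a) The real and imaginary parts of the vectors $A^ke_P$ span a real subspace of $W$ supported on $P$. By Assumption 1a), $\phi_n$ does not vanish identically on it. Neither does $\sigma_n$, unless $P$ is phase-only. Choose $w$ in this subspace with $\phi_n(w)\neq0$, and also with $\sigma_n(w)\ne0$ if $P$ is not phase-only.

Put $\theta=\sigma_n(w)+i\phi_n(w)$, which is not real. The possible eigenvalues in Lemma 1 are $0$, $\theta$, $\theta^*$ and $2\Re\theta$.

b) For a phase-only cell there is nothing to prove. Otherwise $\Re\theta\ne0$, so $F_{2\Re\theta}$ is tangent. On $M$ it equals $|z_P|^2c_P$, where

$$
c_P=\sum_{n\in P}\big(c_n+2\Re(S_{nP}e_n)\big).
$$

Thus $c_P\in W$, and (7) gives the claim.

c) By Lemma 1, $F_{\theta^*}$ is tangent. On $M$ it equals

$$
z_P^*\Big(X_P+\sum_{n\in P}J_ne_n^*\Big),\qquad J_n=\sum_{m\notin P}S_{nm}^*z_m. \tag{13}
$$

We show that the sum over $P$ is a multiple of $e_P^*$.

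Fix $n,n'\in P$ and let $L_k=(\Pi_n-\Pi_{n'})A^k$. The function $L_0$ vanishes on $M$. Suppose $L_k$ is constant on $M$ and $k\le r-2$. Since $L_k$ annihilates all $e_m$ and $e_m^*$, we have on $M$

$$
0=FL_k=L_{k+1}+\mathrm{const}+|z_P|^2L_k(c_P).
$$

If $P$ is phase-only, then $|z_P|=1$ along all trajectories and hence on $M$. Otherwise $A^kc_P\in W$, so $L_k(c_P)=0$. In either case $L_{k+1}$ is constant on $M$.

By induction, $L_{r-1}$ is constant on $M$, and so it annihilates the tangent field (13). Since $X_P$ has no components on $P$, this gives

$$
J_n\,\Pi_nA^{r-1}e_n^*=J_{n'}\,\Pi_{n'}A^{r-1}e_{n'}^*\quad\text{on }M.
$$

The vector $y_n^*\Pi_nA^{r-1}e_n^*$ is nonzero and the same for all $n\in P$. Therefore $J_n/y_n^*$ does not depend on $n$ on $M$, and the sum in (13) equals $(J_n/y_n^*)e_P^*$. This is tangent, so $X_P$ is tangent. ∎

## Appendix D: Proofs of the theorems and corollaries

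**Balanced partitions give exact reductions.** Variation of constants turns (2) into a closed system for the voltages,

$$
\binom{\sigma_n}{\phi_n}=\Lambda_n*(|z_n|^2-1)+2\Re\sum_{\substack{0\le m\le N\\ m\neq n}}S_{nm}T_n*(z_nz_m^*-1), \tag{14}
$$

where $*$ denotes convolution with the impulse response. The kernels are continuous and the nonlinearities are locally Lipschitz, so solutions are unique.

Take any balanced partition. By connectedness and (3), each of its cells $P\neq\{0\}$ has some $\Gamma_{PQ}\ne0$. So the $T_n$ with $n\in P$ are proportional, and either all or none of these nodes are phase-only. Substituting $z_n=z_P$ for $n\in P$ reduces (14) to

$$
\binom{\sigma_P}{\phi_P}=\Lambda_P*(|z_P|^2-1)+2\Re\sum_{Q\ne P}\Gamma_{PQ}*(z_Pz_Q^*-1), \tag{15}
$$

where $Q=\{0\}$ is included. For phase-only cells $|z_P|=1$, which justifies the convention $\Lambda_P=0$.

By uniqueness, the nodes in each cell of a balanced partition are coherent. By (15) and (4), the quotient determines the terminal response.

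**Proof of Theorem 1.** We return to the cells defined by $M$. Suppose $X_Q$ is tangent, where $Q$ is a cell or $\{0\}$. Lemma 3 gives $\sum_{n\in P}S_{nQ}e_n\in W$ for every cell $P\neq Q$ other than the terminal. By (7), $S_{nQ}T_n$ is then independent of $n\in P$.

If $P$ is adjacent to $Q$, then $P$ is reached by (3), and Lemma 4 shows that $X_P$ is tangent. Since $X_0$ is tangent and the graph is connected, every cell is reached and every $X_Q$ is tangent. Together with Lemma 4b), this shows that the cells form a balanced partition.

Nodes in one cell are therefore coherent. Conversely, if two nodes are coherent, then $z_n-z_m$ vanishes along all trajectories and hence on $M$. So the cells are exactly the coherency classes. Every balanced partition refines them by the reduction above. ∎

**Proof of Theorem 2.** Isomorphic reduced graphs give the same response by (15) and (4).

Conversely, let grids $\mathcal G$ and $\mathcal G'$ have the same response for small piecewise constant inputs and short times. Varying $z_0(0)$ in (4) gives $S_{00}=S'_{00}$.

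Attach both grids to one terminal. Their union satisfies Assumptions 1 and 2, and each part evolves as it did alone. Form $M$ and the cells for the union. The difference of the two outputs vanishes along the trajectories in question, so

$$
\sum_P\big(S_{0,P\cap\mathcal G}-S'_{0,P\cap\mathcal G'}\big)z_P^*=0\quad\text{on }M.
$$

Differentiating along the vector $w$ of Lemma 4a) isolates one term. Hence

$$
S_{0,P\cap\mathcal G}=S'_{0,P\cap\mathcal G'}\quad\text{for every cell }P\neq\{0\}. \tag{16}
$$

By (3), every cell adjacent to the terminal therefore meets both grids.

Now suppose $P$ contains $n\in\mathcal G$ and $n'\in\mathcal G'$, and let $Q\neq\{0\}$ be adjacent to $P$. Then $\Gamma_{PQ}\ne0$. Since the partition is balanced, both $n$ and $n'$ have neighbors in $Q$, so $Q$ meets both grids as well. By connectedness, every cell does.

The cells restrict to a balanced partition of each grid. Nodes that are coherent in one grid are coherent in the union, so by Theorem 1 these restrictions are the two coherency partitions. Corresponding classes have the same labels (5), because the partition of the union is balanced. They have the same terminal labels by (16). ∎

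**Proof of Corollary 1.** For irreducible grids, Theorem 2 gives $S'_{0m}=S_{0m}$ and $S'_{nm}T_n'=S_{nm}T_n$, together with the claim about $\Lambda_n$. Every node has a neighbor and $T_n\neq0$, so the constants $\gamma_n$ exist.

Under the additional hypothesis, each line satisfies $|S_{nm}|=|S_{mn}|$, and $S_{nm}S_{mn}=|u_n^\circ u_m^\circ|^2(Y_{nm}^*)^2$ has the same argument in both grids. Thus $|\gamma_n|=|\gamma_m|$ and $\gamma_n\gamma_m>0$ along every line. Starting from $\gamma_0=1$, connectedness gives $\gamma_n=1$ for all $n$. The arguments of the $S_{nm}$ then determine the phase differences across all lines. ∎

**Proof of Corollary 2.** By Theorem 2, an equivalent grid has the same number of coherency classes, and so at least that many nodes.

To attain this number, choose one node $n$ in each class $P$. Give the new node $P$ the data $(A_n,\ c_n+2\Re(S_{nP}e_n),\ e_n)$ and the couplings $S_{PQ}=S_{nQ}$, and keep the terminal labels $S_{0Q}$ and $S_{00}$. With $u_P^\circ=1$, these couplings define an admittance matrix, possibly nonsymmetric. The new grid satisfies both assumptions, and its voltages obey (15). ∎

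## Appendix E: Responses of finite order

**Proof of Proposition 1a).** Write the linearized grid as $\dot x=Jx+b\sigma_0+b'\phi_0$. Let $\mathbf 1$ be the vector that shifts every phase by one. Phase symmetry gives $J\mathbf 1+b'=0$.

The number $\Sigma=\sum_{m\ge1}S_{0m}$ is nonzero by (3). Define

$$
\sigma+i\phi=\frac1{\Sigma^*}\sum_mS_{0m}^*(\sigma_m+i\phi_m),\qquad \xi=x-\phi\mathbf 1 .
$$

Then $\dot x=J\xi+b\sigma_0+b'(\phi_0-\phi)$. So $\dot\sigma$, $\dot\phi$ and $\dot\xi$ are linear functions of $\xi$, $\sigma_0$ and $\phi_0-\phi$.

Now take one node with voltage $e^{\sigma+i\phi}$ and couplings $S_{01}=\Sigma$, $S_{10}=-i$, $S_{11}=0$, keeping $S_{00}$. To first order,

$$
\phi_0-\phi=-\delta p,\qquad\sigma_0=-\delta q-\tfrac12\delta\rho^2.
$$

Substituting these expressions into the equations for $\sigma,\phi,\xi$ produces a normal form (1). By (4), it has the required first-order response. ∎

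**Proof of Proposition 1b).** Connect a node to the terminal by a line of admittance $-ib$, with $b>0$ and operating voltages equal to $1$. For a parameter $\kappa\geq0$, give it the normal form

$$
\dot\sigma=-q/b-\delta\rho^2+\kappa\zeta,\qquad\dot\phi=-p/b,\qquad\dot\xi=\zeta+2\dot\sigma,\qquad\zeta:=\delta\rho^2-\xi .
$$

Here $(p+iq)/b=i(|z|^2-zz_0^*)$, so the trajectory does not depend on $b$. We compute

$$
\dot\zeta=-\zeta+2\,\delta\rho^2\,\dot\sigma,\qquad
T(s)=\frac1{2bs}\Big(i\,\frac{s+1}{s+1+2\kappa},\,-1\Big)^T .
$$

The node is regular, and its linearization has eigenvalues $-3,-1,-1$. Different values of $\kappa$ give non-proportional $T$.

The variable $\zeta$ vanishes to first order. By induction on $l$, the order-$l$ coefficient of $\zeta$ is a polynomial in $\kappa$ of degree at most $l-2$, and those of $\sigma$ and $\phi$ have degree at most $l-1$. Indeed, a product of two or more lower-order coefficients of total order $l$ has degree at most $l-2$, and $\kappa$ multiplies only $\zeta$.

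For $\kappa=0,\dots,k$, take such a node with $b=\binom k\kappa$. Let one star-shaped grid contain the nodes with even $\kappa$, and the other those with odd $\kappa$. Both are irreducible, and they have $k/2+1$ and $k/2$ nodes. Their terminal currents differ by

$$
-i\sum_{\kappa=0}^k(-1)^\kappa\binom k\kappa(z_0-z_\kappa),
$$

where $z_0$ is the input and $z_\kappa$ is the voltage of the node with parameter $\kappa$. This $k$-th finite difference annihilates polynomials of degree less than $k$, so the two responses agree up to order $k$. ∎
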